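# Which Lookup Tables Make a Deterministic Lookahead Asymptotically Optimal? A Fourier Characterization for Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric cost function approximation handles uncertainty by solving a deterministic lookahead whose forecasts are adjusted by a lookup table indexed by lead time. We determine which tables work for large storage. We consider a fixed number of devices of capacity $N$, unit charging rates, a horizon proportional to $N$, convex Lipschitz costs, and bounded forecast errors with a fixed nondegenerate law and finite memory. The lookahead covers the remaining horizon and has an elastic buffer. We prove that its regret per period, in the worst case over time-varying costs, vanishes as $N\to\infty$ if and only if the table is pseudorandom in the Fourier sense. Constant, exponential and all other tables of bounded variation fail, while a table of independently sampled errors succeeds. For one device and finitely supported errors, the best table has worst-case regret $N^{-1/4}$ per period, up to a logarithmic factor. In comparison, the two-stage stochastic lookahead can lose order $1/\log N$ per period even when it uses the exact distribution.

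## 1 Introduction

Storage is often operated by solving a deterministic model of the future and implementing its first decision. Ghadimi, Perkins and Powell (2020) proposed to keep this model and to handle uncertainty by modifying its data. Their main example of such a *parametric cost function approximation* (CFA) adjusts the wind forecast at lead time $\tau$ by a tunable number $\theta_\tau$. They suggest replacing this lookup table by a constant or an exponential function of $\tau$ to reduce its dimension, and they argue that the resulting policies are an alternative to scenario trees. Powell and Ghadimi (2022) and Ghadimi and Powell (2022) develop the approach further.

The guarantees in these papers concern stationary points of the tuning problem. They leave open whether a table can give a nearly optimal policy, and what such a table should look like. We answer both questions for large storage, without assuming that the forecast errors are small.

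The closest theory concerns decisions based on one scenario. For two-stage problems with fixed recourse and costs, Homem-de-Mello et al. (2024) show that a suitably chosen scenario yields an optimal decision. In nonstationary online allocation, one sample per period gives regret $\tilde O(\sqrt T)$ for a single budget (Balseiro et al., 2023) and near-optimality for many large budgets (Ghuge et al., 2025); see also Xu et al. (2026). Anunrojwong et al. (2026) study scenario averaging for storage trading. In the single-sample results, each sample stays attached to its calendar period. A lookup table instead slides over the calendar as time advances, so its errors are *convolved* with the profile of prices and loads. This is why Fourier analysis decides the question.

The paper makes three contributions.

First, we define the Fourier bias $\Delta(\theta)$ of a table and compare it with its worst-case regret per period $\rho(\theta)$. For $d$ devices and $k$-dimensional errors, under the assumptions of Section 2, we prove
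$$c\,\big(\Delta(\theta)+N^{-1/4}\big)\ \le\ \rho(\theta)\ \le\ C\,\Delta(\theta)^{1/(3(d+k+3))}.$$
Thus a table is asymptotically optimal for all cost profiles exactly when its bias vanishes. Smooth parameterizations cannot achieve this.

Second, for one device and finitely supported errors, we show that the exponent $1/4$ is exact.

Third, we compare other lookaheads for one device. A sampled table attached to calendar time has regret $O(N^{-1/2})$ per period. With independent two-valued errors, the two-stage lookahead can have regret of order $1/\log N$.

Our lookahead adds one quadratic term to the original policy, and we show that without it every table can fail. Our main lower bounds concern this family of policies and a table that must serve all profiles. A table tuned to one known profile may do better.

Several of our tools are standard. The link between Fourier coefficients and convolutions comes from the theory of quasirandomness (Chung and Graham, 1992). Quadratic potentials are common in storage control (Neely, 2010; Qin et al., 2016). Section 5 uses the dyadic argument of Rademacher and Menshov and adapts the leave-one-out coupling of Balseiro et al. (2023).

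Section 2 gives the base model and Section 3 the policy. Section 4 characterizes the good tables, Section 5 treats a single device, and Section 6 concludes.

## 2 Base Model and Performance Measure

Fix integers $d,k,\ell\ge1$ and $K\ge2$. There are $d$ devices of integer capacity $N$ and $T=KN$ periods. The storage levels satisfy
$$R_t=R_{t-1}+u_t\in[0,N]^d,\qquad u_t\in U=[-1,1]^d .$$

The exogenous information $W_t$ is the deviation of wind, load or price from a known seasonal profile. It takes values in $\Omega=[-\frac12,\frac12]^k$, which carries the maximum norm. Let $\mathcal F_t$ be the information at time $t$, trivial for $t\le0$. We assume:

- Each $W_t$ is $\mathcal F_t$-measurable and has the same law $\nu$, which is not a point mass.
- $W_t$ is independent of $\mathcal F_{t-\ell}$.
- The rolling forecast $f_{t,s}$ of $W_s$ is $\mathcal F_t$-measurable and equals $0$ when $s-t\ge\ell$.

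This includes stationary martingale forecast revisions (Heath and Jackson, 1994) that start a bounded time before delivery.

Call a function on $U$ *admissible* if it is convex and 1-Lipschitz for $\|\cdot\|_1$. An *instance* consists of $R_0$ and measurable costs $g_t(u,w)$, $w\in\mathbb R^k$, that are admissible in $u$ and 1-Lipschitz in $w$ on $\Omega$. The seasonal profile is part of $g_t$, which may vary arbitrarily with $t$.

For admissible costs $G=(G_1,\dots,G_T)$, let $Z(G)$ be the least total cost of a feasible plan from $R_0$. The *regret* of a policy is
$$\mathbb E\sum_{t=1}^T g_t(u_t,W_t)-\mathbb E\,Z\big(g_1(\cdot,W_1),\dots,g_T(\cdot,W_T)\big).$$

The symbols $c,C$ denote positive constants that depend only on $d,k,\ell,K,\nu$. Throughout, $N$ is sufficiently large in terms of these data.

## 3 The Parametric Lookahead Policy

### 3.1 Basic idea

A *table* is a sequence $\theta=(\theta_1,\dots,\theta_T)$ in $\Omega$. Given a buffer $0\le b<N/2$ and an elasticity $\eta>0$, put $Y=[b,N-b]^d$. At time $t$ the policy solves
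$$\min_{u,\,y_t,\dots,y_T}\ g_t(u,W_t)+\frac{\|y_t-R_{t-1}-u\|_2^2}{2\eta}+\sum_{s>t}g_s\big(y_s-y_{s-1},\,f_{t,s}+\theta_{s-t}\big)\tag{1}$$
subject to $u\in U$, $R_{t-1}+u\in[0,N]^d$, $y_s\in Y$ and $y_s-y_{s-1}\in U$. It implements $u_t=u$.

We also allow $\eta=b=0$, meaning that $y_t=R_{t-1}+u$. This is the lookup table policy of Ghadimi, Perkins and Powell with a full horizon. Unless stated otherwise, ties are broken arbitrarily.

Let $\mathcal R(\theta,\eta,b)$ be the supremum of the regret over all instances, and define
$$\rho(\theta)=\inf_{\eta,b}\ \mathcal R(\theta,\eta,b)/T .$$

### 3.2 Structure of the lookahead model

For an admissible sequence $G$ define
$$h_s^G(\lambda)=\min_{u\in U}\{G_s(u)-\lambda\cdot u\},\qquad M_t^G(R)=\min_{y\in Y}\Big\{V_t^G(y)+\frac{\|y-R\|_2^2}{2\eta}\Big\}.$$
Here $V_t^G(y)$ is the least cost of periods $t+1,\dots,T$ for a plan that starts at $y$ and stays in $Y$.

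Each $h_s^G$ is concave and 1-Lipschitz for $\|\cdot\|_1$. The Moreau envelope $M_t^G$ is convex. Its gradient is $(R-y)/\eta$, where $y$ is the minimizer, and this gradient is $1/\eta$-Lipschitz. We write $\hat V_t,\hat M_t$ for these functions when $G$ consists of the future costs in (1). The policy therefore minimizes $g_t(u,W_t)+\hat M_t(R_{t-1}+u)$.

Let $\Lambda=[-1,1]^d$, let $\Pi$ be the projection on $\Lambda$, and let $y^\circ$ be the center of $Y$. Admissibility gives
$$h_s^G(\lambda)=h_s^G(\Pi\lambda)-\|\lambda-\Pi\lambda\|_1,\tag{2}$$
because $u_i=\operatorname{sign}\lambda_i$ is optimal whenever $|\lambda_i|\ge1$.

**Lemma 3.1.** *If $b\le N/4$ and $y\in Y$, then*
$$V_t^G(y)=\max\Big\{\sum_{s>t}h_s^G(\lambda_s)-\lambda_{t+1}\cdot(y-y^\circ)-\Big(\frac N2-b\Big)\sum_{s>t}\|\lambda_{s+1}-\lambda_s\|_1\Big\},$$
*where $\lambda_s\in\Lambda$ and $\lambda_{T+1}=0$. Every maximizer satisfies $\sum_{s>t}\|\lambda_{s+1}-\lambda_s\|_1\le5dK$.*

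*Proof.* Dualizing the balance equations gives the formula with unrestricted multipliers. Write $\lambda_s=\Pi\lambda_s+\zeta_s$. In each coordinate both parts are nondecreasing functions of $\lambda_s$, so the total variation of $\lambda$ is the sum of those of $\Pi\lambda$ and $\zeta$. Since $\zeta_{T+1}=0$,
$$|\zeta_{t+1}\cdot(y-y^\circ)|\le(N/2-b)\sum_{s>t}\|\zeta_{s+1}-\zeta_s\|_1.$$
With (2), this shows that projecting cannot decrease the objective. Comparing a maximizer with the zero path bounds $(N/2-b)$ times its variation by $dT+d(N/2-b)$. ∎

Let $h_s(\lambda,w)=\min_{u\in U}\{g_s(u,w)-\lambda\cdot u\}$ and $\bar h_s(\lambda)=\int h_s(\lambda,w)\,d\nu(w)$. Define the *averaged costs*
$$\bar g_s(v)=\max_{\lambda\in\Lambda}\{\bar h_s(\lambda)+\lambda\cdot v\},\qquad v\in U.$$
They are admissible, and $h_s^{\bar g}=\bar h_s$ by (2) and conjugate duality. Also $\bar g_s(\mathbb Eu)\le\mathbb Eg_s(u,W_s)$ for every random $u\in U$. Averaging the clairvoyant plan thus shows that $Z(\bar g)$ is at most the expected clairvoyant cost. We write $\bar V_t,\bar M_t$ for $V_t^{\bar g},M_t^{\bar g}$.

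The next lemma holds for any admissible future costs in (1), whether or not they come from a table.

**Lemma 3.2.** *Let $0<\eta=b\le N/4$ and let $G$ be admissible. Put*
$$\lambda_t=-\nabla M_t^G(R_{t-1}),\qquad \varepsilon_t=\sup_R\|\nabla\hat M_t(R)-\nabla M_t^G(R)\|_2 .$$
*Then, on every sample path,*
$$\sum_tg_t(u_t,W_t)\le Z(G)+\frac{3d\eta T}N+\sum_t\Big[h_t(\lambda_t,W_t)-h_t^G(\lambda_t)+\frac d{2\eta}+2d\varepsilon_t\Big].\tag{3}$$
*In particular, for $G=\bar g$,*
$$\mathbb E\sum_tg_t(u_t,W_t)\le Z(\bar g)+C\Big(\eta+\frac T\eta+\sum_t\mathbb E\varepsilon_t\Big).\tag{4}$$

*Proof.* Write $M_t=M_t^G$. We have $\partial_i\hat M_t(R)<-1$ if $R_i<0$, and $\partial_i\hat M_t(R)>1$ if $R_i>N$. Hence the constraint $R_{t-1}+u\in[0,N]^d$ is redundant, and $u_t$ is optimal over all of $U$. It follows that
$$\begin{aligned}g_t(u_t,W_t)+M_t(R_t)&\le\min_{u\in U}\{g_t(u,W_t)+M_t(R_{t-1}+u)\}+2d\varepsilon_t\\&\le h_t(\lambda_t,W_t)+M_t(R_{t-1})+\frac d{2\eta}+2d\varepsilon_t .\end{aligned}$$
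Dropping the constraint $y_{t-1}\in Y$ from $M_{t-1}$ and using convexity gives
$$M_{t-1}(R_{t-1})\ge\min_{u\in U}\{G_t(u)+M_t(R_{t-1}+u)\}\ge h_t^G(\lambda_t)+M_t(R_{t-1}).$$
Combine these inequalities, sum over $t$, and use $M_T\ge0$.

To bound $M_0(R_0)$, contract an optimal plan for $Z(G)$ toward $y^\circ$ by the factor $1-2\eta/N$. This adds at most $2d\eta T/N$ to its cost and at most $d\eta/2$ through the quadratic term. This proves (3).

For (4), put $\lambda_t'=-\nabla\bar M_t(R_{\max(t-\ell,0)})$. It is independent of $W_t$, and $\|\lambda_t-\lambda_t'\|_1\le d\ell/\eta$. Therefore $\mathbb E[h_t(\lambda_t,W_t)-\bar h_t(\lambda_t)]\le2d\ell/\eta$. ∎

Using $\bar g$ itself in the lookahead, with $\eta=\sqrt N$, gives regret $O(\sqrt N)$. Consequently, measuring regret against the optimal policy instead of the clairvoyant changes $\rho$ by only $O(N^{-1/2})$.

## 4 Choosing the Parameters

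### 4.1 The Fourier bias of a table

Write $e(x)=e^{2\pi ix}$. Let $\Psi$ be the set of 1-Lipschitz functions on $\Omega$ with $\nu$-mean zero; they are bounded by $1$. Define
$$\Delta(\theta)=\sup_{\psi\in\Psi}\ \sup_{\alpha\in\mathbb R}\ \frac1T\Big|\sum_{\tau=1}^T\psi(\theta_\tau)\,e(\alpha\tau)\Big| .$$
At frequency zero, this compares the empirical distribution of the table with $\nu$. The other frequencies detect trends and periodic patterns.

Put $m_\tau=\psi(\theta_\tau)$ for $1\le\tau\le T$ and $m_\tau=0$ otherwise. Parseval's identity gives, for any real $x_1,\dots,x_T$,
$$\sum_t\Big|\sum_sx_sm_{s-t}\Big|^2\le(T\Delta)^2\sum_sx_s^2 .\tag{5}$$

Some coordinate $w^1$ has mean $\mu$ and mean absolute deviation $a_0>0$ under $\nu$. The functions $\psi_1=w^1-\mu$ and $\psi_2=|w^1-\mu|-a_0$ belong to $\Psi$ and satisfy
$$\max\{|\psi_1(w)|,|\psi_2(w)|\}\ge a_0/2\quad\text{for all }w\in\Omega.\tag{6}$$
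By Parseval's identity again, every table has $\Delta\ge cN^{-1/2}$.

### 4.2 Tables with small bias

**Theorem 4.1.** *Every table satisfies $\rho(\theta)\le C\Delta(\theta)^{1/(3(d+k+3))}$.*

*Proof.* Let $0<\eta=b\le N/4$. Let $\omega_t$ be the uniform distance on $Y$ from $\hat V_t-\bar V_t$ to the constant functions. If $\hat y,\bar y$ attain $\hat M_t(R),\bar M_t(R)$, adding the two strong convexity inequalities gives $\|\hat y-\bar y\|_2^2/\eta\le2\omega_t$. Hence
$$\varepsilon_t\le\sqrt{2\omega_t/\eta}.\tag{7}$$

Put $\psi_{s,\lambda}=h_s(\lambda,\cdot)-\bar h_s(\lambda)\in\Psi$. Removing the forecast $f_{t,s}$ from a period changes its dual function on $\Lambda$ by a constant plus at most $2d$. Fewer than $\ell$ future periods have a nonzero forecast. By Lemma 3.1,
$$\omega_t\le2d\ell+\sup\Big|\sum_{s>t}\psi_{s,\lambda_s}(\theta_{s-t})\Big|,$$
where the supremum is over paths in $\Lambda$ of variation at most $5dK$.

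Let $\kappa=1/\lceil\Delta^{-1/(d+k+3)}\rceil$. Since $\Delta\ge cN^{-1/2}$, we have $\kappa^2T\ge1$. Divide the calendar into $\kappa^{-2}$ blocks $J$ of length at most $2\kappa^2T$. We make three approximations, each of which changes the sum by at most $C\kappa T$.

1. Discard the blocks on which the path varies by more than $\kappa$. There are at most $5dK/\kappa$ of them.
2. On each remaining block, replace the path by one point $\lambda$ of the grid of mesh $\kappa$ in $\Lambda$.
3. Replace $\psi_{s,\lambda}$ by $\sum_j\psi_{s,\lambda}(w_j)\tilde\chi_j$. Here the $w_j$ form the grid of mesh $\kappa$ in $\Omega$, the $\chi_j$ are its multilinear interpolation weights, and $\tilde\chi_j=\chi_j-\int\chi_j\,d\nu$.

We obtain
$$\omega_t\le C\kappa T+\sum_{J,\lambda,j}\Big|\sum_{s\in J,\ s>t}\psi_{s,\lambda}(w_j)\,\tilde\chi_j(\theta_{s-t})\Big| .$$
Since $(\kappa/k)\tilde\chi_j\in\Psi$, inequality (5) bounds the average over $t$ of each absolute value by
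$$(k/\kappa)\,T\Delta\sqrt{|J|/T}\le CT\Delta.$$
There are at most $C\kappa^{-(d+k+2)}$ terms. So the average of $\omega_t$ is at most $C\kappa T$.

Take $\eta=\kappa^{1/3}N/4$. Then (4), (7) and Jensen's inequality bound the regret by $C\kappa^{1/3}T$. ∎

### 4.3 Tables with large bias

The lower bounds use one device. Any other devices receive zero cost, and (1) then separates. Fix $\theta,\eta,b$ and write $\mathcal R=\mathcal R(\theta,\eta,b)$.

**Lemma 4.1.** *We have $\mathcal R\ge\frac12\min\{N,\ b+\eta/2\}$.*

*Proof.* Assume $\eta>0$. Take $R_0=0$, cost $u^+/2$ for $N$ periods, cost $u+1$ for the next $N$ periods, and zero cost afterwards. The clairvoyant pays $N/2$, and the policy pays at least $N-R_N/2$.

In the first phase, $u_t>0$ requires $\hat M_t'(R_t)\le-1/2$, which implies $R_t\le N-b-\eta/2$. Hence $R_N\le(N-b-\eta/2)^+$. ∎

We next define a family of *test problems*, in which trading precedes an uncertain demand. Choose:

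- a number $L$ of trading periods and a spread parameter $0<\delta\le1/8$;
- a set $S\subset[L+\ell,T]$ of demand periods with $|S|\le N/2$;
- numbers $\sigma_s\in[-1,1]$ and a function $\psi\in\Psi$, extended to $\mathbb R^k$ by projection on $\Omega$.

Put $p_t=\frac12+\delta(1+\frac t{L+1})$ and $q_t=1-p_t$. The costs are
$$g_t(u,w)=p_tu^+-q_t(-u)^+\quad(t\le L),\qquad g_s(u,w)=(u+D_s(w))^+\quad(s>L),$$
where $D_s=(1+\sigma_s\psi)/2$ for $s\in S$ and $D_s=0$ otherwise. The initial level is the expected demand, $R_0=|S|/2$. For $t\le L$ define
$$B_t=\sum_{s\in S}\sigma_s\psi(\theta_{s-t}),\qquad z_t=b+R_0+B_t/2 .$$
The lookahead at time $t$ overestimates total demand by $B_t/2$.

**Lemma 4.2.** *Let $b\le N/4$. In a test problem:*

*(a) If $t\le L$ and $R_t<z_t-\eta p_t$, then $u_t=1$.*

*(b) If $t\le L$, $R_t>z_t-\eta q_t$ and $R_t>0$, then $u_t=-1$.*

*(c) The regret is at least $\delta\,\mathbb E\sum_{t\le L}|u_t|-\sqrt{\ell N}$.*

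*Proof.* The total demand in the lookahead is $z_t-b\in[0,N/2]$, so $z_t\in Y$. Serving this demand from storage gives $\hat V_t(z_t)\le0$.

For $\lambda\in[q_{t+1},p_{t+1}]$, every future trading cost is at least $\lambda u$, and every later cost is at least $\lambda(u+D_s)$. Summing gives $\hat V_t(y)\ge\lambda(z_t-y)$. Thus every such $-\lambda$ is a subgradient of $\hat V_t$ at $z_t$. If $\eta>0$, it follows that $\hat M_t'(z_t-\eta\lambda)=-\lambda$.

Since $q_{t+1}<q_t<p_t<p_{t+1}$, the slopes of $\hat M_t$ are below $-p_t$ to the left of $z_t-\eta p_t$ and above $-q_t$ to the right of $z_t-\eta q_t$. This also holds for $\eta=b=0$, when $\hat M_t=\hat V_t$. The slopes of $g_t$ lie in $[q_t,p_t]$, so (a) and (b) follow.

For (c), the policy pays at least
$$\delta\sum_{t\le L}|u_t|+\frac12\Big(R_T-R_0+\sum_sD_s(W_s)\Big),$$
and the second term has nonnegative mean. The clairvoyant pays at most $(\sum_sD_s(W_s)-R_0)^+$. Its mean is at most $\sqrt{\ell N}$, because demands at least $\ell$ periods apart are independent. ∎

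**Theorem 4.2.** *Let $I\subset[1,T]$ be an interval of at most $N/2$ lead times, let $\psi\in\Psi$ and $\alpha\in\mathbb R$, and put $A=|\sum_{\tau\in I}\psi(\theta_\tau)e(\alpha\tau)|$. Then $\mathcal R\ge cA-C\sqrt N$. Consequently,*
$$\rho(\theta)\ge c\Delta(\theta)-CN^{-1/2}.$$

*Proof.* Put $L=\lfloor A/20\rfloor$. We may assume $L\ge\ell$, since otherwise the claim is trivial. By Lemma 4.1 we may also assume $b,\eta\le L$.

Write the sum as $Ae(\gamma)$. Use the test problem with $\delta=1/8$, $S=I\setminus[1,2L]$ and $\sigma_s=\cos2\pi(\alpha s-\beta)$. For $t\le L$, the sets $S-t$ and $I$ differ in at most $4L$ elements. Therefore
$$B_t\ge A\cos2\pi(\gamma+\alpha t-\beta)-4L .$$
Averaging over $\beta$ shows that, for some $\beta$, the cosine is at least $1/2$ at $L/3$ or more of these times.

At each such time $B_t\ge6L$, so $z_t-\eta p_t\ge R_0+2L>R_t$. By Lemma 4.2, $u_t=1$ at these times and $\mathcal R\ge L/24-\sqrt{\ell N}$.

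The last claim follows by splitting $[1,T]$ into at most $3K$ intervals of length at most $N/2$. ∎

### 4.4 A limit for every table

Even a table with small bias produces an estimate of demand that fluctuates as the table slides. A small elasticity makes the policy trade on these fluctuations, while a large one wastes capacity.

**Theorem 4.3.** *Every table satisfies $\rho(\theta)\ge cN^{-1/4}$.*

*Proof.* Put $n=\lfloor N/16\rfloor$. By Lemma 4.1 we may assume $\eta\le n^{3/4}$ and $b\le N/4$.

*Step 1: finding an oscillation.* Let $\|\cdot\|$ be the Euclidean norm over $\tau\in(3n,4n]$, and let $a=a_0/(3\sqrt8)$. By (6), one of $\psi_1,\psi_2$, call it $\psi$, gives a sequence $m_\tau=\psi(\theta_\tau)$ with $\|m\|\ge3a\sqrt n$. Define
$$\mu_h(\tau)=\frac1h\sum_{i=0}^{h-1}m_{\tau+i},\qquad h_0=\Big\lfloor\frac a{16}\sqrt n\Big\rfloor,\qquad J=\Big\lfloor\frac a{16}\sqrt{nh_0}\Big\rfloor\ge cN^{3/4}.$$
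If $|\mu_J(\tau)|>a$ for some $\tau\le5n$, Theorem 4.2 with $\alpha=0$ finishes the proof. Otherwise the sequence
$$\tilde\mu=\frac1J\sum_{j=0}^{J-1}\mu_{h_0}(\cdot+j)=\frac1{h_0}\sum_{i=0}^{h_0-1}\mu_J(\cdot+i)$$
has norm at most $a\sqrt n$. Then one of $\|m-\mu_{h_0}\|$ and $\|\mu_{h_0}-\tilde\mu\|$ is at least $a\sqrt n$.

Each of these differences is an average of increments. By the triangle inequality, there are $h\in\{1,h_0\}$ and $1\le j\le\frac a{16}\sqrt{nh}$ such that
$$\|\phi\|\ge a\sqrt n,\qquad\text{where }\phi(\tau)=\mu_h(\tau+j)-\mu_h(\tau).\tag{8}$$

*Step 2: choosing the profile.* Take $L=2n$. Let $S$ consist of $\lfloor6n/h\rfloor$ consecutive blocks of length $h$, starting at $s_i=3n+1+(i-1)h$. On block $i$, let $\sigma_s$ equal an independent random sign $\xi_i$. For $t\le n$,
$$B_t-B_{t+j}=h\sum_i\xi_i\,\phi(s_i-t-j).$$
Its variance $v_t$ is at most $24nh$.

As $t$ runs through $h$ consecutive values in $[1,n]$, the points $s_i-t-j$ cover $(3n,4n]$. By (8), the average of $v_t$ over these values is at least $a^2nh$. Hence a fraction at least $a^2/48$ of them have $v_t\ge a^2nh/2$.

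A sum of independent signs with variance $v$ has fourth moment at most $3v^2$. By the Paley–Zygmund inequality, its square is at least $v/2$ with probability at least $1/12$. We can therefore fix the signs so that at least $cn$ times $t\le n$ satisfy
$$|z_t-z_{t+j}|\ge\tfrac a4\sqrt{nh}.\tag{9}$$

*Step 3: counting trades.* Choose $\delta=\min\{1/8,\ a\sqrt n/(64\eta)\}$, with $\delta=1/8$ if $\eta=0$. Since $R_0>L$, storage stays positive during trading.

Suppose that $|u_t|<1$ and $|u_{t+j}|<1$. By Lemma 4.2, the level at each of these times is within $2\delta\eta$ of the corresponding $z-\eta/2$. The level moves by at most $j$ between them, so
$$|z_t-z_{t+j}|\le4\delta\eta+j\le\tfrac a8\sqrt{nh}.$$
This contradicts (9). Thus the policy makes at least $cn$ trades at full rate. Since $\delta\ge cn^{-1/4}$, Lemma 4.2(c) gives $\mathcal R\ge cn^{3/4}-\sqrt{\ell N}$. ∎

**Corollary 4.1.** *Let $\theta^N$ be a table for each capacity $N$.*

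*(a) $\rho(\theta^N)\to0$ if and only if $\Delta(\theta^N)\to0$. More precisely,*
$$c\,(\Delta+N^{-1/4})\le\rho\le C\Delta^{1/(3(d+k+3))}.$$

*(b) If $\sum_\tau\|\theta^N_{\tau+1}-\theta^N_\tau\|_\infty$ is bounded, then $\liminf\rho(\theta^N)>0$. This includes constant and exponential tables, and all tables that are monotone in each coordinate.*

*(c) If the entries are independent draws from $\nu$, then $\rho(\theta^N)\to0$ in probability. If $\nu$ has finite support, then $\Delta\le C\sqrt{(\log N)/N}$ with probability tending to one.*

*Proof.* Part (a) combines the three theorems.

For (b), split $[1,T]$ into a sufficiently large fixed number of nearly equal intervals. On one of them the table varies by at most $a_0/4$. By (6), one of $\psi_1,\psi_2$ keeps its sign there and has modulus at least $a_0/4$. Apply Theorem 4.2 with $\alpha=0$.

For (c), fix a bounded function $\chi$ of mean zero. Hoeffding's inequality on a grid of $T^2$ frequencies gives
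$$\sup_\alpha\Big|\sum_\tau\chi(\theta_\tau)e(\alpha\tau)\Big|=O(\sqrt{T\log T})$$
with probability tending to one. For finite support, apply this to the centered indicators of the atoms. In general, apply it to the functions $\tilde\chi_j$ from Theorem 4.1 for fixed $\kappa$, and then let $\kappa\to0$. ∎

## 5 Application to a Single Storage Device

### 5.1 Problem description

Let $d=1$. In the energy application, $g_t(u,w)$ is the least cost of serving the load from wind, the grid and the battery when the storage level changes by $u$. Conversion losses are included in this linear program. Its value is convex in $u$, and an unlimited grid at bounded prices makes it Lipschitz.

This is the model of Ghadimi, Perkins and Powell, with the storage bounds and equal rate limits imposed on the net change. If available wind is a seasonal mean times $e^{W_t}$, our additive table is their multiplicative table.

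### 5.2 The best lookup table

Let $X_s^G(\lambda)$ be the largest minimizer of $G_s(u)-\lambda u$ on $U$. It is nondecreasing in $\lambda$ and equals minus the right derivative of $h_s^G$. Write $X_s(\lambda,w)$ when $G_s=g_s(\cdot,w)$. Then $X_s^{\bar g}(\lambda)=\int X_s(\lambda,w)\,d\nu(w)$.

**Lemma 5.1.** *Let $\eta>0$. Suppose that admissible sequences $G,H$ satisfy*
$$\Big|\sum_{s=t+1}^n\big(X_s^G(\lambda)-X_s^H(\lambda)\big)\Big|\le\Gamma\quad\text{for all }n\text{ and }\lambda.$$
*Then, for all $R$,*
$$(M_t^H)'(R+\Gamma)\ge(M_t^G)'(R),\qquad|(M_t^H)'(R)-(M_t^G)'(R)|\le\Gamma/\eta .$$

*Proof.* For all but countably many $\lambda$, we have $\lambda\ne0$ and all the minimizers $X_s$ are unique. For such $\lambda$, backward induction shows that $V_s(y)+\lambda y$ has a unique minimizer $r_s(\lambda)$ on $Y$, and
$$r_{s-1}=\operatorname{median}\{b,\ r_s-X_s,\ N-b\}.$$
Put $P_s=X_{t+1}+\dots+X_s$, with $P_t=0$. The recursion becomes
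$$r_{s-1}-P_{s-1}=\operatorname{median}\{b-P_{s-1},\ r_s-P_s,\ N-b-P_{s-1}\}.$$
The median is 1-Lipschitz in the maximum norm, and $r_T^G=r_T^H$. Hence $|r_t^G(\lambda)-r_t^H(\lambda)|\le\Gamma$.

Let $\lambda_G=-(M_t^G)'(R)$ and $\lambda_H=-(M_t^H)'(R+\Gamma)$. The point $R+\eta\lambda_G$ minimizes $V_t^G(y)+\lambda_Gy$, and $R+\Gamma+\eta\lambda_H$ minimizes $V_t^H(y)+\lambda_Hy$.

If $\lambda_H>\lambda_G$, a nonexceptional $\lambda$ between them would satisfy
$$r_t^H(\lambda)\ge R+\Gamma+\eta\lambda_H,\qquad r_t^G(\lambda)\le R+\eta\lambda_G,$$
which is impossible. This proves the first claim. The second follows by symmetry and the $1/\eta$-Lipschitz property of the derivatives. ∎

**Theorem 5.1.** *Let $d=1$ and let $\nu$ have finite support. Every table with entries in that support satisfies*
$$\rho(\theta)\le C\sqrt{\Delta(\theta)}\,\log N.$$
*Consequently,*
$$cN^{-1/4}\le\inf_\theta\rho(\theta)\le CN^{-1/4}(\log N)^{5/4}.$$

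*Proof.* For an atom $w$, put $m^w_\tau=\mathbf 1\{\theta_\tau=w\}-\nu(\{w\})$ for $1\le\tau\le T$, and $m^w_\tau=0$ otherwise. A constant multiple of this centered indicator extends to a member of $\Psi$. So (5) holds for $m^w$, up to a constant factor.

Lemma 5.1, applied to the lookahead costs and $\bar g$, gives
$$\eta\varepsilon_t\le2\ell+\sum_w\ \sup_{\lambda,n}\Big|\sum_{s\le n}X_s(\lambda,w)\,m^w_{s-t}\Big| .\tag{10}$$
Write $X_s(\lambda,w)=-1+\int_{-1}^1\mathbf 1\{X_s(\lambda,w)>x\}\,dx$. For fixed $w$ and $x$, the sets $\{s:X_s(\lambda,w)>x\}$ are nested as $\lambda$ varies. They are therefore initial segments of one ordering of $\{1,\dots,T\}$, as is the full set.

Let $n_0=1+\lceil\log_2T\rceil$. Let $\mathcal D$ consist of the intersections of a dyadic calendar interval with a dyadic interval in this ordering, counted with multiplicity. Then $\sum_{D\in\mathcal D}|D|\le n_0^2T$.

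Any intersection $Q$ of an initial segment with $[1,n]$ is a disjoint union of at most $n_0^2$ members of $\mathcal D$. By Cauchy–Schwarz and (5),
$$\sum_t\max_Q\Big|\sum_{s\in Q}m^w_{s-t}\Big|^2\le n_0^2\sum_{D\in\mathcal D}\sum_t\Big|\sum_{s\in D}m^w_{s-t}\Big|^2\le Cn_0^4\,T\,(T\Delta)^2 .$$
Apply Cauchy–Schwarz in $t$, integrate over $x$, and sum over the atoms. By (10), the average of $\varepsilon_t$ is at most $Cn_0^2N\Delta/\eta$. The term $2\ell$ is absorbed because $N\Delta\ge c\sqrt N$.

If $n_0\sqrt\Delta\le1/4$, take $\eta=b=Nn_0\sqrt\Delta$ in (4). Otherwise the claim follows because regret is at most $2T$. The last statement follows from Theorem 4.3 and Corollary 4.1(c). ∎

When $\nu$ is uniform on two points, there is an explicit table. Rudin (1959) gives signs $r_\tau$, the Rudin–Shapiro sequence, with $|\sum_{\tau\le n}r_\tau e(\alpha\tau)|\le5\sqrt n$ for all $n$ and $\alpha$. Choosing between the two points according to these signs gives $\rho\le CN^{-1/4}\log N$.

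### 5.3 Comparison with other lookaheads

We first show that the exponent $1/4$ is the price of indexing by lead time.

**Proposition 5.1.** *Let $d=1$. Draw $W_1',\dots,W_T'$ independently from $\nu$ in advance, and replace $\theta_{s-t}$ in (1) by $W_s'$. Take $\eta=b=\sqrt N$ and always choose the smallest optimal $u$. Averaged over the draws, the regret is at most $C\sqrt N$ on every instance. If $\ell=1$, every policy has worst-case regret at least $c\sqrt N$.*

*Proof.* Apply (3) with $G_s=g_s(\cdot,W_s')$. Lemma 5.1 gives $\varepsilon_t\le2\ell/\eta$. As in the proof of (4),
$$\mathbb Eh_t(\lambda_t,W_t)\le\mathbb E\bar h_t(\lambda_t)+2\ell/\eta.$$

Now replace $W_t'$ by an independent copy and rerun the policy, marking this run by tildes. At each time $r<t$, the two lookaheads differ in one period, so Lemma 5.1 applies with $\Gamma=2$.

Suppose that $\tilde R_{r-1}\le R_{r-1}+2$. Extend $g_r$ by $+\infty$ outside $U$, and regard the objectives as functions of the new storage level. The right derivative of the second run's objective at $R_r+2$ is at least that of the first run's objective at $R_r$, which is nonnegative. Hence $\tilde R_r\le R_r+2$. By induction and symmetry, $|\tilde R_{t-1}-R_{t-1}|\le2$.

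The function $M_t^G$ does not involve $W_t'$. Therefore $|\tilde\lambda_t-\lambda_t|\le2/\eta$, and $\tilde\lambda_t$ is independent of $W_t'$. This gives
$$\mathbb Eh_t(\lambda_t,W_t')\ge\mathbb E\bar h_t(\lambda_t)-4/\eta.$$
So the expected cost is at most $\mathbb EZ(G)+C\sqrt N$. Finally, $\mathbb EZ(G)\le Z(\bar g)+C\sqrt N$, by (4) applied to the errors $W'$ and the lookahead with costs $\bar g$.

For the lower bound, take $R_0=0$ and cost $u^+/2$ for $N$ periods. For the next $N$ periods use cost $(u+D_s)^+$, with $D_s=(1+\psi_1(W_s))/2$, and use zero cost afterwards. The regret is at least $\frac12\mathbb E|\sum_sD_s-R_N|$. This is at least $c\sqrt N$ by independence and the central limit theorem. ∎

In the last two results, $d=k=\ell=1$ and $\nu$ is uniform on $\{-\frac12,\frac12\}$.

**Proposition 5.2.** *There is an instance on which the policy with $\eta=b=0$ has regret at least $cT$ for every table.*

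*Proof.* Put $L=\lfloor N/2\rfloor$ and $R_0=L/2$, and take the prices $p_t,q_t$ of Section 4.3 with $\delta=1/8$. For $t\le L$ let
$$g_t(u,w)=p_t(u-w)^+-q_t(w-u)^+.$$
Use cost $(u+\frac12)^+$ for the next $L$ periods and cost $u^+$ afterwards.

The function $\hat V_t$ is deterministic and piecewise linear. Infimal convolution and restriction to an interval create no new slopes, so its slopes lie in $\{0,-1\}\cup\{-p_s,-q_s:t<s\le L\}$. None lies in $[-p_t,-q_t]$. Thus, for $t\le L$, the policy moves as far as it can toward one fixed level, whatever the value of $W_t$. It follows that $\mathbb E|u_t-W_t|\ge1/2$.

Pricing energy at $1/2$, as in Lemma 4.2(c), bounds the expected cost below by $L/16$. The plan $u_t=W_t$, followed by serving demand from storage, has expected cost at most $\sqrt L/2$. ∎

The *two-stage lookahead* minimizes $g_t(u,W_t)+\mathbb EZ_t(R_{t-1}+u)$, where $Z_t$ is the clairvoyant cost after time $t$. This is the usual scenario-based policy with sampling error removed.

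**Proposition 5.3.** *There is an instance on which the two-stage lookahead has regret at least $cT/\log N$.*

*Proof.* Put $n=1+\lfloor\log_{3/2}T\rfloor$, $J=\lfloor T/n\rfloor$ and $\delta=1/(2T)$. Use $J$ cycles of $n$ periods, followed by periods of zero cost, and let $R_0=0$.

In period $i=0,\dots,n-1$ of cycle $j$, the cost is $P_t(u+D_t)^+$, where
$$P_t=\alpha_j+\delta(3/2)^i,\qquad\alpha_j=(J-j)\delta .$$
The demand is $D_t=W_t+\frac12$ in the last period of each cycle and zero otherwise.

Fix $t$ in cycle $j$, and put $\lambda_s=\min_{t<r\le s}P_r$. From empty storage, the clairvoyant can buy each unit at the corresponding $\lambda_s$, so $Z_t(0)\le\sum_s\lambda_sD_s$.

Let $v$ be the largest $\lambda_s$ with $D_s=1$, or zero if there is none. The prices $\min(\lambda_s,v)$ are nonnegative, nonincreasing and at most $P_s$. Summation by parts therefore gives $Z_t(y)\ge\sum_s\lambda_sD_s-vy$.

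If $t$ is the last period of its cycle, then $v\le\alpha_j<P_t$. Otherwise,
$$\mathbb Ev\le\tfrac12(P_{t+1}+\alpha_j)=\alpha_j+\tfrac34\delta(3/2)^i<P_t .$$
Hence the two-stage policy never stores energy. It pays the last price of the cycle for each unit, whereas the clairvoyant pays the first. The regret is at least
$$\frac J2\,\delta\big((3/2)^{n-1}-1\big)\ge\frac J2\Big(\frac13-\delta\Big).\qquad∎$$

On this instance, as on all others with the same errors, the Rudin–Shapiro table with a suitable elastic buffer has regret $O(N^{3/4}\log N)$.

## 6 Conclusion

For large storage, one deterministic lookahead with an elastic buffer can be asymptotically optimal for all cost profiles at once. This happens exactly when its table reproduces the error distribution and has no significant Fourier component. Smoothing the table destroys this property, while sampling its entries provides it without any search.

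We have not determined the best exponent for several devices or for continuous error distributions. Forecasts whose range of skill grows with the storage duration are also outside our results.

## References

Anunrojwong, J., Kumar, A., and Kumar, R. (2026). Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285.

Balseiro, S. R., Kumar, R., Mirrokni, V., Sivan, B., and Wang, D. (2023). Robust budget pacing with a single sample. arXiv:2302.02006.

Chung, F. R. K., and Graham, R. L. (1992). Quasi-random subsets of $\mathbb Z_n$. *Journal of Combinatorial Theory, Series A* 61, 64–86.

Ghadimi, S., Perkins, R. T., and Powell, W. B. (2020). Reinforcement learning via parametric cost function approximation for multistage stochastic programming. arXiv:2001.00831.

Ghadimi, S., and Powell, W. B. (2022). Stochastic search for a parametric cost function approximation: Energy storage with rolling forecasts. arXiv:2204.07317.

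Ghuge, R., Singla, S., and Wang, Y. (2025). Single-sample and robust online resource allocation. arXiv:2505.02963.

Heath, D. C., and Jackson, P. L. (1994). Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems. *IIE Transactions* 26(3), 17–30.

Homem-de-Mello, T., Valencia, J., Lagos, F., and Lagos, G. (2024). Forecasting outside the box: Application-driven optimal pointwise forecasts for stochastic optimization. Preprint.

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Powell, W. B., and Ghadimi, S. (2022). The parametric cost function approximation: A new approach for multistage stochastic programming. arXiv:2201.00258.

Qin, J., Chow, Y., Yang, J., and Rajagopal, R. (2016). Online modified greedy algorithm for storage control under uncertainty. *IEEE Transactions on Power Systems* 31, 1729–1743.

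Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society* 10, 855–859.

Xu, H., Shen, O., Glynn, P., Ye, Y., and Jaillet, P. (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
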